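# Which $f$-Trajectory Balance Losses Can Be Trained? Sharp Thresholds for GFlowNets and LLM Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-trajectory balance losses of Fawkes and Hartford all have the same global minimiser, and the mode-covering ones appear to reach it sooner. We prove that this difference can separate polynomial from exponential time. Consider a tabular softmax policy on any directed acyclic graph, trained on its own samples with the $\alpha$-divergence loss. For every $0<\alpha<1$, the last iterate learns the target from a number of samples polynomial in the initial coverage and the size of the graph. The bound does not depend on the reward temperature, allows stale samples, and needs no exploration, projection or reference resets. For every $\alpha\ge1$, including the standard squared loss, exponentially many samples are needed under every schedule of step and batch sizes. As $\alpha\uparrow1$, the optimal degree of the polynomial is $\Theta(1/(1-\alpha))$. When parameters are shared between states, the threshold moves to $\alpha=0$. We characterise exactly the $f$-divergences with no spurious stationary points on log-concave models, and give a polynomial on-policy guarantee for a clipped loss.

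## 1 Introduction

GFlowNets and KL-regularised language models are trained to match an unnormalised target, largely on samples that they generate themselves. This creates a feedback loop. A mode that loses probability is sampled less often, so it receives less of the gradient that would restore it.

Fawkes and Hartford (2026) attach a regression loss to every $f$-divergence, together with a batch-normalised version called DevGrad. They prove that these losses have the right minimiser and the right on-policy gradient. Their experiments suggest that lowering the parameter $\alpha$ of the $\alpha$-divergence helps to find and keep modes. Neither the minimiser nor the gradient identity explains this, or says whether training succeeds in a reasonable time.

We ask the following question. *If the initial model already samples the modes of the target, which losses are guaranteed to learn the target efficiently?* Our answers are:

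- **Polynomial time below the reverse KL.** For $0<\alpha<1$, unmodified DevGrad learns every covered target on every graph with a tabular policy. All assumptions concern the initial model (Theorem 4.1).
- **A matching lower bound.** One two-step example gives a lower bound for every strictly convex loss. It is exponential for $\alpha\ge1$, it matches the growth of the degree as $\alpha\uparrow1$, and it shows that tempering a loss forfeits the guarantee (Theorem 4.3).
- **An exact criterion for shared parameters.** A single scalar inequality decides whether an $f$-divergence is free of spurious stationary points on all log-concave models. In the $\alpha$-family it holds exactly for $\alpha\le0$ (Theorem 5.1).
- **A guarantee with function approximation.** On-policy descent on a clipped $\alpha=-1$ loss learns log-concave models from polynomially many samples, without realisability (Theorem 5.4).

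## 2 Related work

**GFlowNet losses and their convergence.** GFlowNets are due to Bengio et al. (2021), trajectory balance to Malkin et al. (2022), and its batch-normalised form to Richter et al. (2020). Other divergences are studied by Silva et al. (2024), Hu et al. (2025) and Fawkes and Hartford (2026). The distinction between mode seeking and mode covering is classical (Minka, 2005).

Hu et al. (2026) prove convergence rates for balance losses, assuming that coverage and Fisher conditioning stay uniformly bounded throughout training. Dall'Antonia et al. (2026) prove convergence of continuous-time on-policy dynamics with one free logit per trajectory. Brunswic (2026) obtains rates for state and edge balance losses. We prove that the probabilities needed for learning stay large, starting from coverage at initialisation alone.

**Softmax policy gradient and coverage collapse.** The rates of Mei et al. (2020) depend on the smallest action probabilities along the optimisation path, and Li et al. (2021) show that convergence can take exponential time. Polynomial bounds are known with an exploratory start distribution together with a log barrier (Agarwal et al., 2021), or with a different parameterisation and projection (Labbi et al., 2026).

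Closest to our work, Huang et al. (2026) show that KL-regularised REINFORCE can lose its initial coverage and converge exponentially slowly, with exact gradients and small steps. They avoid this by repeatedly resetting the reference policy, and obtain reward guarantees for response-level softmax-linear policies. Exponential slowdown of the reverse KL is therefore known. Our lower bound adds sampled gradients, arbitrary step sizes and general losses. Our upper bounds keep the target fixed, apply to multi-step policies and recover the whole target distribution.

**Importance sampling.** Ryu and Boyd (2014) and Akyildiz and Míguez (2021) use convexity of the $\chi^2$ objective to adapt exponential-family proposals. Theorem 5.4 builds on that idea and on weight truncation (Ionides, 2008), and needs a moment bound only at initialisation.

## 3 Background: Trajectory Balance, DevGrad and Coverage

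**Models and targets.** Let $\mathcal G=(\mathcal S,\mathcal A)$ be a finite directed acyclic graph with source $s_0$. Complete trajectories have at most $H$ edges, and each state has at most $K$ outgoing edges. A positive reward $\mathcal R$ and a fixed positive backward policy $\pi_B$ define the target
$$q(\tau)=\mathcal R(x_\tau)\,\pi_B(\tau\mid x_\tau)/Z .$$
This law is Markov: $q(\tau)=\prod_{e\in\tau}q_e$ for forward transition probabilities $q_e$. For a language model with a fixed prompt, $\mathcal G$ is the prefix tree and $q\propto\pi_{\rm ref}\,e^{r/\beta}$.

A *tabular* model has one logit $\theta_e$ per edge. The probabilities $\pi_e$ are the softmax of the logits at each state, and $p_\theta(\tau)=\prod_{e\in\tau}\pi_e$. We write $\psi(\tau)=\nabla_\theta\log p_\theta(\tau)$. We measure error by the total variation distance $\mathrm{TV}$ between trajectory laws, which bounds the error on terminal objects.

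**Losses.** Throughout, $f$ is strictly convex and continuously differentiable, with $f(1)=0$. Its loss is defined by $\mathcal L_f(0)=0$ and $\mathcal L_f'(\Delta)=f'(e^\Delta)-f'(1)$. With $\Delta=\log(p_\theta/q)$, it satisfies
$$\nabla \mathcal D_f(p_\theta\|q)=\mathbb E_{p_\theta}[\mathcal L_f'(\Delta)\psi].$$
The $\alpha$-family has
$$\mathcal L_\alpha'(\Delta)=\frac{e^{(\alpha-1)\Delta}-1}{\alpha-1}.$$
It contains the forward KL loss $\mathcal L_0(\Delta)=e^{-\Delta}-1+\Delta$, the Hellinger loss at $\alpha=\frac12$, the squared loss at $\alpha=1$ and the Pearson loss at $\alpha=2$.

**DevGrad.** Given a loss $\ell=\mathcal L_f$ and a batch $\tau_1,\dots,\tau_B$ with $B\ge2$, let $\Delta_i=\log p_\theta(\tau_i)-\log(Zq(\tau_i))$. One step is
$$\theta^+=\theta-\frac\eta B\sum_i\ell'(\Delta_i+\hat z)\,\psi(\tau_i),\qquad\text{where }\sum_i\ell'(\Delta_i+\hat z)=0. \tag{1}$$
It does not require $Z$. Training has *delay at most $d$* if, given the past, the batch at step $k$ is i.i.d. from $p_{\theta_j}$, where $j\in[k-d,k]$ is chosen before the batch is seen. No importance correction is made. On-policy training is the case $d=0$.

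**Definition 3.1.** Let $C\ge1$. The initial model *$(C,N,\epsilon)$-covers* $q$ if there is a set $\mathcal T_0$ of complete trajectories, using at most $N$ distinct edges, such that $q(\mathcal T_0)\ge1-\epsilon$ and $q\le Cp_{\theta_0}$ on $\mathcal T_0$.

If $q\le Cp_{\theta_0}$ everywhere, this holds for every $\epsilon$ with $N=|\mathcal A|$. If the target is concentrated on a few trajectories, $N$ is small even when the graph is exponentially large.

## 4 A Sharp Threshold at the Reverse KL

### 4.1 Polynomial time for mode-covering losses

**Theorem 4.1.** *There is a universal constant $c$ with the following property. Let $0<\alpha<1$ and $\epsilon,\rho\in(0,\frac14]$. Suppose the initial tabular model $(C,N,\epsilon)$-covers $q$, and put*
$$P=\left(\frac{CNKH}{\epsilon\rho}\right)^{c/(\alpha(1-\alpha))}.$$
*There is $t_\star\le P$, depending only on $\alpha,C,N,K,H,\epsilon$, such that the following holds. Run DevGrad with loss $\mathcal L_\alpha$, delay at most $d$, any batch size $B\ge P$ and any step size $0<\eta\le1/((d+1)P)$. After $T=\lceil t_\star/\eta\rceil$ steps, with probability at least $1-\rho$,*
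$$\mathrm{TV}(p_{\theta_T},q)^2\le\frac{5\epsilon}{\min(\alpha,1-\alpha)}.$$
*In particular, $O((d+1)P^3)$ samples suffice.*

The proof is in Appendix A.1 and has three parts. First, the affinity between the model and the target, started from any state, does not decrease during training. Second, a maximum principle turns this into a polynomial lower bound on the probability of every edge that the target needs. Third, multiplying these bounds along a trajectory would cost an exponential in $H$. We avoid that cost by looking only at the first edge of each trajectory that is out of balance.

The theorem places no bound on how small the other rewards are.

**Example 4.2.** Start from $\pi_{\rm ref}$, and suppose it gives probability at least $1/C$ to the responses of maximal reward $r_{\max}$. Then $Z\ge e^{r_{\max}/\beta}/C$. Hence $q\le C\pi_{\rm ref}$ for every $\beta$, and $\mathbb E_q[r]\ge\beta\log Z\ge r_{\max}-\beta\log C$. Hellinger DevGrad therefore learns $q$ at a cost independent of $\beta$. For small $\beta$, it nearly maximises a bounded reward while keeping the reference fixed.

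### 4.2 A lower bound for every loss

Consider the following graph. The source has one edge to a terminal *middle* state and one edge to a state $s_1$. From $s_1$ there are $K$ terminal states, one *good* and the rest *bad*. The good, middle and bad log rewards are $2\Lambda$, $0$ and $-2\Lambda$. Training starts from $\theta_0=0$, which $(2K,K+2,0)$-covers the target.

**Theorem 4.3.** *There is a universal constant $c_1$ with the following property. For a loss $\ell=\mathcal L_f$ and $\Lambda\ge1$, put*
$$W=\frac{|\ell'(-5\Lambda)|}{\min\{|\ell'(-\Lambda/2)|,\ \ell'(\Lambda/2)\}},$$
*and suppose $c_1W\Lambda\le K\le e^\Lambda$. Run on-policy DevGrad on this graph with any positive step sizes and any batch sizes, each chosen using the past. With probability at least $0.9$, every iterate computed from the first $e^\Lambda/(20(K+1))$ samples has $\mathrm{TV}(p_\theta,q)\ge\frac12$.*

The bad states drive the policy away from $s_1$ before it learns which edge out of $s_1$ is good. The quantity $W$ measures how strongly the loss resists this. The proof is in Appendix A.2.

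**Corollary 4.4.** *Among $\alpha>0$, tabular DevGrad learns all covered targets from polynomially many samples if and only if $\alpha<1$. More precisely:*

1. *For $\alpha\ge1$, it can require $e^{\Omega(K)}$ samples when $C,N=O(K)$ and $H=2$.*
2. *For $\frac56\le\alpha<1$ and large $K$, it can require $K^{1/(6(1-\alpha))-1}/40$ samples. The optimal degree is thus $\Theta(1/(1-\alpha))$ as $\alpha\uparrow1$.*
3. *For general $f$, a polynomial guarantee requires $|f'(u)|\ge u^{-a}$ for some $a>0$ and all small $u$. This excludes the Jensen–Shannon loss.*

### 4.3 Tempered losses

For numerical stability at small $\beta$, Fawkes and Hartford propose the tempered loss $\mathcal L_f(\beta\Delta)/\beta$. In the $\alpha$-family this equals $\beta\mathcal L_{\alpha'}$, where $1-\alpha'=\beta(1-\alpha)$. At $\beta=0.001$, the tempered forward KL is therefore the loss with $\alpha'=0.999$. Tempering moves a loss towards the threshold, at the following cost.

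**Corollary 4.5.** *Let $f''$ be continuous and positive. For small $\beta$ there is a task with rewards in $[0,1]$, $H=2$ and $C,N=O_f(1/\beta)$ on which on-policy tempered DevGrad needs $e^{\Omega(1/\beta)}$ samples.*

By Theorem 4.1, the untempered Hellinger loss solves the same task with $\mathrm{poly}(1/\beta)$ samples.

## 5 Generalisation to Shared Parameters

Call a smooth, positive model on a finite set *log-concave* if its parameter set is open and convex and each $\log p_\theta(\tau)$ is concave in $\theta$. Any autoregressive model or GFlowNet whose logits are linear in $\theta$ is log-concave. This includes training the last layer of a frozen network. A target is *realisable* if $q=p_{\theta_\star}$ for some $\theta_\star$.

### 5.1 Which divergences have spurious minima?

**Theorem 5.1.** *Let $b=\lim_{\Delta\to\infty}\mathcal L_f'(\Delta)$. The following are equivalent.*

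1. *For every log-concave model and realisable target, every stationary point of $\mathcal D_f(p_\theta\|q)$ has $p_\theta=q$.*
2. *The limit $b$ is finite, and*
$$\boxed{\ \Delta\,\mathcal L_f'(\Delta)\ \ge\ b\,\mathcal L_0(\Delta)\quad\text{for all }\Delta\in\mathbb R.\ }$$

*If these fail, some one-parameter log-concave model on three outcomes, with a realisable target, has a local minimum that is not global.*

**Example 5.2.** For $\alpha\ge1$ we have $b=\infty$. For $\alpha<1$ the condition reads $\Delta(1-e^{-(1-\alpha)\Delta})\ge e^{-\Delta}-1+\Delta$. If $\alpha>0$, this fails as $\Delta\to-\infty$. At $\alpha=0$ it is the inequality $e^\Delta\ge1+\Delta$, and its left side grows as $\alpha$ decreases. So it holds exactly for $\alpha\le0$. Equality holds identically for the loss with $\mathcal L'(\Delta)=2\mathcal L_0(\Delta)/\Delta$, whose left tail is slightly lighter than that of the forward KL.

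For the usual divergences, the failure already occurs in a two-token softmax model.

**Proposition 5.3.** *If $f(0+)<\infty$, then $\mathcal D_f$ has a non-global local minimum on a realisable two-step model whose logits are linear in one parameter. This includes every $\alpha>0$.*

### 5.2 A polynomial guarantee for a clipped loss

A good landscape does not by itself control the importance weights met during training. We use the Neyman loss $\mathcal L_{-1}$, continued linearly below $\Delta=-\log L$. With one on-policy sample $\tau$ per step, and absorbing a factor $\frac12$ into $\eta$, the update is
$$\theta^+=\theta+\eta\left(\min\{q(\tau)/p_\theta(\tau),\,L\}^2-1\right)\psi(\tau). \tag{2}$$
We state the result for known $Z$. Using a fixed estimate of $Z$ only rescales $\eta$, $L$ and the constant baseline.

**Theorem 5.4.** *Let $p_\theta$ be log-concave on a Euclidean space, with $\|\nabla\log p_\theta\|\le G$ and $\|\nabla^2\log p_\theta\|\le G^2$. Suppose $\sum_\tau q(\tau)^2/p_{\theta_0}(\tau)\le C$. For $\epsilon\in(0,1]$ and $D\ge0$, take*
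$$L=\frac{24C}\epsilon,\qquad T\ge\frac{(1+D^2G^2)^2L^3}{\epsilon^2},\qquad \eta=\frac1{G^2\sqrt{L^3T}}.$$
*Then the iterates of (2) satisfy*
$$\frac1T\sum_{k<T}\mathbb E\,\mathrm{TV}(p_{\theta_k},q)^2\ \le\ \min_{\|\bar\theta-\theta_0\|\le D}\chi^2(q\|p_{\bar\theta})+\epsilon .$$

For linear logits with features of norm at most one, $G=2H$ is valid. The bound does not depend on the number of states or parameters. Proofs for this section are in Appendices A.3 and A.4.

## 6 Conclusion

The choice of divergence decides whether a sampler can be trained efficiently on its own samples. For tabular policies, the standard squared loss is the first member of the $\alpha>0$ family for which this fails. With shared parameters, stronger mode covering is needed.

Theorem 4.1 uses a fixed backward policy and large batches, and we have not optimised the constant in its exponent. We have not proved that the necessary condition in Corollary 4.4(3) is sufficient for general $f$. In particular, our results do not cover unclipped, sampled DevGrad with $\alpha\le0$.

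## Appendix A. Proofs and Derivations

### A.1 Proof of Theorem 4.1

Put $\gamma=1-\alpha$. For any path $\sigma$, let $p(\sigma)=\prod_{e\in\sigma}\pi_e$ and $q(\sigma)=\prod_{e\in\sigma}q_e$. A path visits each state at most once, so
$$\|\psi\|_\infty\le1,\qquad\|\psi\|_1\le2H,\qquad\|\psi\|_2^2\le2H.$$

Define the affinity of a state $s$ by summing over paths from $s$ to a terminal state:
$$V_s=\sum_\sigma p(\sigma)^\alpha q(\sigma)^\gamma\in(0,1],\qquad U_s=V_s^{1/\gamma},\qquad V=V_{s_0}.$$
Terminal states have $V_s=1$. For an edge $e=(s,s')$, put
$$M_e=q_eU_{s'},\qquad w_e=\Big(\frac{M_e}{\pi_eU_s}\Big)^\gamma .$$
Splitting off the first edge gives $\sum_e\pi_ew_e=1$ over the edges leaving $s$. This is a multiplicative Bellman equation, as in Howard and Matheson (1972). The law $\tilde p=p^\alpha q^\gamma/V$ is Markov with transition probabilities $\pi_ew_e$. Let $\tilde p(s)$ and $\tilde p(e)$ be its visit probabilities, and define
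$$F(\theta)=\tfrac1\alpha\nabla\log V=\mathbb E_{\tilde p}[\psi],\qquad F_e=\tilde p(s)\,\pi_e(w_e-1). \tag{3}$$

Call an absolutely continuous path $\theta(t)$ from $\theta_0$ *admissible* if
$$\dot\theta=F(\theta)+\xi,\qquad \Xi(t):=\int_0^t\|\xi\|_\infty\le\zeta:=\frac{\gamma\epsilon}{4H}.$$
We show that admissible paths converge, and then that DevGrad traces one with high probability.

Let $q^0$ be the restriction of the measure $q$ to $\mathcal T_0$. Put $\delta=\epsilon/N$, and call an edge *heavy* if the trajectories through it have $q^0$-mass at least $\delta$. There are at most $N$ heavy edges. With $q$-probability at least $1-2\epsilon$, a trajectory uses only heavy edges. Set
$$m=\frac\delta2\Big(\frac\delta C\Big)^{1/\gamma},\qquad A=\frac{2C}\delta+4K+2,\qquad\kappa=\frac m2A^{-1/\gamma},\qquad g=\frac{\gamma\epsilon\delta m\kappa}{4H}.$$

The first lemma is an analogue of the monotone improvement of values under softmax policy gradient (Agarwal et al., 2021).

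**Lemma A.1.** *On an admissible path, $\log V_r+2H\Xi$ is nondecreasing for every state $r$. Moreover $V\ge1/(4C)$, and $U_s,M_e\ge m$ for every heavy edge $e=(s,s')$.*

*Proof.* The $e$-coordinate of $\nabla\log V_r$ is $\alpha\pi_e(w_e-1)$ times the probability that the tilted chain started at $r$ visits $s$. By (3), $\langle\nabla\log V_r,F\rangle\ge0$. Also $\|\nabla\log V_r\|_1\le2H$. This proves the first claim.

At time zero, the $q^0$-mass of the trajectories ending with a given path $\sigma$ from $s$ is at most $q(\sigma)$, and at most $Cp(\sigma)$. Summing over $\sigma$ gives
$$V_s(0)\ge C^{-\alpha}q^0(\text{visit }s).$$
Thus $V(0)\ge1/(2C)$, and $V_s(0)\ge\delta/C$ at both ends of a heavy edge. By the first claim, each $V_s$ and $U_s$ stays above half its initial value. Finally, $q_e\ge\delta$ for heavy $e$. ∎

**Lemma A.2 (maximum principle).** *On an admissible path, every heavy edge $e$ has $\pi_e\ge\kappa$ at all times.*

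*Proof.* Let $e$ leave $s$, and let $a$ range over all edges leaving $s$. Coverage gives $\pi_e(0)\ge\delta/C$. With $\lambda=2H/\gamma$, define
$$u_a=\frac{\pi_a}{\pi_e}\exp(-2\Xi),\qquad\hat M_a=M_a\exp(\lambda\Xi),\qquad y=\pi_eU_s\exp((\lambda+2)\Xi).$$
Each $\hat M_a$ is nondecreasing by Lemma A.1, and $\exp((\lambda+2)\Xi)\le2$. We have
$$w_a=\Big(\frac{\hat M_a}{yu_a}\Big)^\gamma,\qquad w_e\ge\Big(\frac my\Big)^\gamma, \tag{4}$$
and, for almost every $t$,
$$\frac d{dt}\log u_a\le\tilde p(s)\big[\pi_a(w_a-1)-\pi_e(w_e-1)\big]. \tag{5}$$

Let $y_*=mA^{-1/\gamma}$. Then $y(0)\ge m\delta/C>y_*$. Suppose that $y$ first reaches $y_*$ at time $t_1$. We claim that on $[0,t_1]$,
$$u_a\le\max\{u_a(0),\ 2,\ \hat M_a/y_*\}. \tag{6}$$
The right side is continuous and nondecreasing, and (6) holds initially. So it suffices to show that the bracket in (5) is nonpositive whenever (6) fails.

At such a time $\pi_a>2\pi_e$, and (4) gives $w_a<(y_*/y)^\gamma\le\min\{1,w_e/A\}$. If $w_e\ge1$, both terms of the bracket are nonpositive. If $w_e<1$, then $w_a<\frac12$ and the bracket is at most $-\pi_a/2+\pi_e<0$. This proves (6).

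At time $t_1$, (4) gives $w_e\ge A$. Any edge with $w_a<1$ has $u_a>\hat M_a/y_*$, so (6) gives $u_a\le u_a(0)+2$. Since $\sum_a\pi_a(w_a-1)=0$,
$$A-1\le w_e-1\le\sum_{a:\,w_a<1}\frac{\pi_a}{\pi_e}\le2\sum_a\big(u_a(0)+2\big)\le\frac{2C}\delta+4K.$$
This contradicts the choice of $A$. Hence $y>y_*$ always, and $\pi_e\ge y/2\ge\kappa$. ∎

**Lemma A.3.** *At any point of an admissible path with $\mathrm{TV}(p,q)\ge4\epsilon$, we have $\|F\|_2\ge g$.*

*Proof.* Call an edge *starved* if $w_e>\exp(\gamma\epsilon/H)$. Let $\sigma$ be a path from $s_0$ to $s$ with no starved edge. The product of the $w_e^{1/\gamma}$ telescopes:
$$\frac{q(\sigma)U_s}{p(\sigma)U_{s_0}}\le e^\epsilon,\qquad\text{so}\qquad p(\sigma)\ge e^{-\epsilon}U_s\,q(\sigma). \tag{7}$$
Complete trajectories with no starved edge therefore contribute at most $\epsilon$ to $\mathrm{TV}=\sum(q-p)_+$. Those with a non-heavy edge contribute at most $2\epsilon$. So the trajectories that use only heavy edges and contain a starved edge have $q$-mass at least $\epsilon$.

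Some heavy edge $e=(s,s')$ is then the first starved edge of trajectories of total $q$-mass at least $\delta$. In particular, the paths $\sigma$ from $s_0$ to $s$ with no starved edge satisfy $\sum_\sigma q(\sigma)\ge\delta$. By (7), $V\le1$ and the previous two lemmas,
$$\tilde p(e)\ge\sum_\sigma p(\sigma)^\alpha q(\sigma)^\gamma\,\pi_e^\alpha M_e^\gamma\ge(m/2)^\alpha\kappa^\alpha m^\gamma\delta\ge\frac{m\kappa\delta}2 .$$
Finally, $F_e=\tilde p(e)(1-1/w_e)\ge\tilde p(e)\,\gamma\epsilon/(2H)\ge g$. ∎

**Lemma A.4.** *Let $t_0=(2+\log2C)/(\alpha g^2)$. On an admissible path, $\mathrm{TV}(p,q)^2\le5\epsilon/\min(\alpha,\gamma)$ at every time $t\ge t_0$.*

*Proof.* We have $\frac d{dt}\log V\ge\alpha\|F\|_2^2-2H\|\xi\|_\infty$, so $\alpha\int\|F\|_2^2\le1+\log2C$. By Lemma A.3, $\mathrm{TV}<4\epsilon$ at some time before $t_0$. At that time $V\ge\sum\min(p,q)\ge1-4\epsilon$. By Lemma A.1, $V\ge1-5\epsilon$ afterwards.

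For $\alpha\le\frac12$, the weighted AM–GM inequality gives
$$p^\alpha q^\gamma\le2\alpha\sqrt{pq}+(1-2\alpha)q=\alpha p+\gamma q-\alpha(\sqrt p-\sqrt q)^2.$$
The case $\alpha\ge\frac12$ is symmetric. Summing and applying Cauchy–Schwarz gives $1-V\ge\min(\alpha,\gamma)\,\mathrm{TV}^2$. ∎

**DevGrad traces an admissible path.** For $\mathcal L_\alpha$, step (1) is $\theta^+=\theta+h\hat F(\theta)$, where $h=\eta/\gamma$ and
$$\hat F=\frac{\sum_iX_i\psi(\tau_i)}{\sum_iX_i}-\frac1B\sum_i\psi(\tau_i),\qquad X_i=\Big(\frac{q(\tau_i)}{p_\theta(\tau_i)}\Big)^\gamma .$$
In particular, $\|\hat F\|_\infty\le2$.

First suppose the batch is drawn from $p_\theta$. Then $\mathbb EX=V$, $\mathbb E[X\psi]=VF$ and $\mathbb EX^{1/\gamma}=1$. Hence
$$\mathbb E[X;\,X>B^\gamma]\le B^{-\alpha},\qquad\mathbb E[X^2;\,X\le B^\gamma]\le B^\gamma .$$
Split the batch means $\bar X$ and $\overline{X\psi}$ at this level. Bound the upper parts in mean and the lower parts by their variances. This shows that $\mathbb E|\bar X-V|$ and $\mathbb E\|\overline{X\psi}-VF\|_\infty$ are $O(\sqrt H\,B^{-\alpha/2})$.

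The ratio $Q=\overline{X\psi}/\bar X$ has $\|Q\|_\infty\le1$ and satisfies
$$V(Q-F)=(\overline{X\psi}-VF)+(V-\bar X)Q.$$
Also $\mathbb E\|\bar\psi\|_2\le\sqrt{2H/B}$. Therefore
$$\mathbb E\|\hat F-F\|_\infty=O\big(\sqrt H\,B^{-\alpha/2}/V\big). \tag{8}$$

Now interpolate the iterates linearly, with $\theta(kh)=\theta_k$. On the $k$th segment, $\xi=\hat F(\theta_k)-F(\theta(t))$. Put $\iota=4H(d+1)h$, which is at most one when $c$ is large.

Let $\theta'$ be the parameter that generated the $k$th batch. Both $\theta_k$ and $\theta(t)$ are within $\iota/(2H)$ of $\theta'$ in the sup norm. Replacing either by $\theta'$ changes each log trajectory probability and each coordinate of $\psi$ by at most $\iota$. It changes the normalised weights in $\hat F$ and $F$ by factors between $e^{-2\iota}$ and $e^{2\iota}$. So
$$\|\xi\|_\infty\le\|\hat F(\theta')-F(\theta')\|_\infty+O(\iota).$$

Take $t_\star=\gamma t_0$, so that $t_0\le Th\le2t_0$. Let $J$ be the first $k$ with $\Xi(kh)>\zeta$. On the event $J>k$, Lemma A.1 gives $V(\theta')\ge1/(4C)$. Apply (8) conditionally on the past, sum over $k<\min(J,T)$, and use Markov's inequality:
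$$\Pr(J\le T)\le\frac{2t_0}\zeta\cdot O\big(C\sqrt H\,B^{-\alpha/2}+\iota\big). \tag{9}$$

From the definitions, $t_0\le\alpha^{-1}(CNKH/\epsilon)^{O(1/\gamma)}$. We remove the factor $\alpha^{-1}$ before solving (9) for $B$.

If $\alpha\ge\epsilon$, this factor is absorbed by the power of $1/\epsilon$. If $\alpha<\epsilon$, the conclusion of the theorem is trivial, since its right side exceeds one, and we may take $t_\star=1$. So we may assume $t_0\le(CNKH/\epsilon)^{O(1/\gamma)}$. For a large universal $c$, we then have $t_\star\le P$, and the stated $B$ and $\eta$ make (9) at most $\rho$. When $J>T$, Lemma A.4 applies. ∎

### A.2 Proofs of Theorem 4.3 and its corollaries

Call a sample *rare* if its probability under the current policy is below $e^{-\Lambda}$. There are $K+1$ trajectories. So the probability of any rare sample within the stated budget is at most $1/20$.

Let $x$ be the logit of moving to $s_1$ minus the logit of the middle edge. Let $v$ be the logit of the good edge, and $r$ its conditional probability at $s_1$. The logits at $s_1$ always sum to zero, so Jensen's inequality gives $r\le e^v/K$.

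Write a step as $\theta^+=\theta+\sum_ia_i\psi(\tau_i)$, where $\sum_ia_i=0$. Let $a_g,a_m,a_b$ be the sums of the coefficients of the good, middle and bad samples. Then
$$x^+=x-2a_m,\qquad v^+=v+a_g+ra_m. \tag{10}$$

**One batch.** Suppose $n$ samples pass through $s_1$, and $j$ of them are good. Put $h=\eta|\ell'(-5\Lambda)|$ and $c_0=1/(4W)$, and note that $W\ge1$. Define
$$Y=\frac{hj}B,\qquad k_n=c_0h\frac{n(B-n)}{B^2},\qquad X=k_n\mathbf 1\{j\le c_0n\}.$$
We claim that if the batch has no rare sample, then
$$a_g\le Y,\qquad a_m\ge-Y,\qquad(a_m)_+\ge X. \tag{11}$$

The good, middle and bad values of $\Delta_i$ lie in $[-3\Lambda,-2\Lambda]$, $[-\Lambda,0]$ and $[\Lambda,2\Lambda]$. Some $\Delta_i+\hat z$ is nonnegative, so all are at least $-5\Lambda$. This gives $a_g\le Y$. The coefficients decrease with $\Delta_i$ and sum to zero, so $a_b\le0$. This gives $a_m\ge-Y$.

For the last inequality we may assume $n<B$ and $j\le c_0n$. If the middle samples have $\Delta_i+\hat z\le-\Lambda/2$, then $a_m\ge h(B-n)/(WB)\ge k_n$. Otherwise every bad sample has $\Delta_i+\hat z\ge\Lambda/2$, and
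$$a_m=-a_b-a_g\ge\frac{h(n-j-Wj)}{WB}\ge\frac{hn}{2WB}\ge k_n .$$

**Stopping.** Within the budget, stop after the first step at which one of the following occurs:

- (a) the batch contains a rare sample;
- (b) $x<-\Lambda$;
- (c) the running sum $\sum Y$ exceeds $\frac14$.

Before the stopping step, (10) and (11) give $x\le\frac12$ and
$$\sum X\le\sum(a_m)_+\le-\frac x2+\sum Y\le\Lambda .$$
By induction, $v\le\frac14+2\Lambda/K\le\frac12$ and $r\le2/K$. The probability of visiting $s_1$ is at most $\frac23$.

If (b) occurs, every later sample through $s_1$ is rare. A batch containing only middle samples gives a zero update. So, unless a rare sample occurs, the policy never changes again, and the good state has probability below $e^{-\Lambda}\le1/K$.

It remains to bound the probability of the event $\mathcal E$ that we stop through (c) alone. Put
$$X'=\min(X,\Lambda),\qquad Y'=\min(Y,1)\mathbf 1\{X\le\Lambda\}.$$
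Including the stopping step, we always have $\sum X'\le2\Lambda$. On $\mathcal E$, the last step lowers $x$ by at most $\Lambda+\frac12$, so it too has $X\le\Lambda$. Hence $\sum Y'>\frac14$ on $\mathcal E$.

We show below that at every step up to stopping, for a universal $c_2$,
$$\mathbb E[Y'\mid\text{past}]\le c_2\,\frac r{c_0}\,\mathbb E[X'\mid\text{past}]. \tag{12}$$
Since $r/c_0\le8W/K$, this gives $\Pr(\mathcal E)\le64c_2W\Lambda/K\le1/20$ for large $c_1$. So with probability at least $0.9$, the good state has probability at most $2/K$ throughout. Its target probability exceeds $0.8$, because $K\le e^\Lambda$. This proves the theorem.

**Proof of (12).** Given $n\ge1$, the count $j$ is binomial with mean $rn$. So $\Pr(j>c_0n\mid n)\le r/c_0\le\frac12$, and
$$\mathbb E[X'\mid n]\ge\tfrac12\min(k_n,\Lambda).$$

First let $n\le0.9B$. If $k_n\le\Lambda$, then $\mathbb E[Y'\mid n]\le rhn/B\le10rk_n/c_0$. If $k_n>\Lambda$, then $Y'>0$ requires $j>c_0n$, so $\mathbb E[Y'\mid n]\le r/c_0$. In both cases, $\mathbb E[Y'\mid n]\le20(r/c_0)\,\mathbb E[X'\mid n]$.

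For $n>0.9B$, we have $\mathbb E[Y'\mid n]\le rB\min(h,1)$. For $0.1B\le n\le0.9B$, we have $\mathbb E[X'\mid n]\ge0.04\,c_0\min(h,1)$. It therefore suffices to bound
$$\frac{B\,\Pr(n>0.9B)}{\Pr(0.1B\le n\le0.9B)}.$$
Binomial laws have monotone likelihood ratios, so this increases with the probability of visiting $s_1$. At probability $\frac23$, it is finite for each $B\ge2$ and tends to zero as $B\to\infty$, by Hoeffding's inequality. It is thus universally bounded. ∎

**Proof of Corollary 4.4.** The upper bounds are Theorem 4.1.

1. For $\alpha\ge1$, the function $\ell'$ is convex and vanishes at zero, so $W\le10$. Take $\Lambda=K/(10c_1)$.
2. With $\gamma=1-\alpha$, we have $W\le2e^{5\gamma\Lambda}$ for large $\Lambda$. Take $\Lambda=(\log K)/(6\gamma)$.
3. If the condition fails, then $W=e^{o(\Lambda)}$ along a sequence $\Lambda\to\infty$. Taking $K=\lceil c_1W\Lambda\rceil$ gives a lower bound of $K^{\omega(1)}$. ∎

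**Proof of Corollary 4.5.** The tempered loss is again of the form $\mathcal L_{\tilde f}$, with $\tilde f'(u)=f'(u^\beta)$. Take $\Lambda=1/(4\beta)$. Since $\ell'(\Delta)=\mathcal L_f'(\beta\Delta)$, the value of $W$ does not depend on $\beta$. Take $K=\lceil c_1W\Lambda\rceil$ and $\pi_{\rm ref}=p_{\theta_0}$. The good, middle and bad rewards $1$, $\frac12-\beta\log K$ and $0$ give the target of Theorem 4.3. ∎

### A.3 Proofs of Theorem 5.1 and Proposition 5.3

**Sufficiency.** Let $q=p_{\theta_\star}$. Concavity gives
$$\Gamma(\tau):=\Delta(\tau)-\langle\psi(\tau),\theta-\theta_\star\rangle\ge0.$$
Under $p_\theta$ we have $\mathbb E\psi=0$ and $\mathbb Ee^{-\Delta}=1$. So $\mathbb E\Gamma=\mathbb E\Delta=\mathbb E\mathcal L_0(\Delta)=\mathrm{KL}(p_\theta\|q)$. Therefore
$$\begin{aligned}\langle\nabla\mathcal D_f,\theta-\theta_\star\rangle&=\mathbb E\big[(\mathcal L_f'(\Delta)-b)(\Delta-\Gamma)\big]\\&=\mathbb E\big[\Delta\mathcal L_f'(\Delta)-b\mathcal L_0(\Delta)\big]+\mathbb E\big[(b-\mathcal L_f'(\Delta))\,\Gamma\big].\end{aligned}$$
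The first term is nonnegative by assumption. Strict convexity gives $\mathcal L_f'<b$, so the second is positive unless $p_\theta=q$.

**Necessity.** If condition 2 fails, there are $\Delta_1\ne0$ and $\Delta_0>0$ with
$$\Delta_1\mathcal L_f'(\Delta_1)<\mathcal L_f'(\Delta_0)\,\mathcal L_0(\Delta_1).$$
For small $t>0$, define a target on $\{0,1,2\}$ by $q_0=t^2e^{-\Delta_0}$, $q_1=te^{-\Delta_1}$ and $q_2=1-q_0-q_1$. Put
$$\Delta_2=\log\frac{1-t-t^2}{q_2}=t(e^{-\Delta_1}-1)+O(t^2).$$
Let $p_\theta(j)=q_je^{\theta\Delta_j}$ for $j=1,2$, and $p_\theta(0)=1-p_\theta(1)-p_\theta(2)$. The last function is concave. The model is therefore log-concave on the interval where $p_\theta(0)>0$. It equals $q$ at $\theta=0$, and equals $(t^2,\,t,\,1-t-t^2)$ at $\theta=1$. We have
$$\frac d{d\theta}\mathcal D_f=\sum_{j=1,2}p_\theta(j)\,\Delta_j\Big[\mathcal L_f'(\theta\Delta_j)-\mathcal L_f'\Big(\log\frac{p_\theta(0)}{q_0}\Big)\Big].$$
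At $\theta=1$, this equals
$$t\big[\Delta_1\mathcal L_f'(\Delta_1)-\mathcal L_f'(\Delta_0)\mathcal L_0(\Delta_1)\big]+o(t),$$
which is negative for small $t$.

One of $\Delta_1,\Delta_2$ is positive, so $p_{\theta_1}(0)=q_0$ for some $\theta_1>1$. There the derivative is $\sum_jp_{\theta_1}(j)\Delta_j\mathcal L_f'(\theta_1\Delta_j)>0$. Hence there is a local minimum in $(1,\theta_1)$, and $p_\theta\ne q$ at that point. ∎

**Proof of Proposition 5.3.** Let $\sigma$ be the logistic function, and take
$$p_\theta=\big(\sigma(-\theta),\ \sigma(\theta)\sigma(k\theta),\ \sigma(\theta)\sigma(-k\theta)\big),\qquad q=p_0=(\tfrac12,\tfrac14,\tfrac14).$$
As $k\to\infty$, the divergence converges uniformly on $[-1,-\frac12]$ to
$$\tfrac12f(2\sigma(-\theta))+\tfrac14f(0+)+\tfrac14f(4\sigma(\theta)).$$
This limit is strictly convex in $\sigma(\theta)$. Its unique minimum is at the interior point $\theta=-\log2$. So for large $k$, the divergence has a local minimum in $(-1,-\frac12)$, where $p_\theta\ne q$. ∎

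### A.4 Proof of Theorem 5.4

Write $x=q/p_\theta$ and $y=\min(x,L)$. Define the potential
$$\Phi(\theta)=\mathbb E_q[\phi(x)],\qquad\phi(x)=\begin{cases}x,&x\le L,\\2L-L^2/x,&x>L.\end{cases}$$
Then $\nabla\Phi=-\mathbb E_{p_\theta}[y^2\psi]$, so (2) is unbiased stochastic gradient descent on $\Phi$. Pointwise comparison gives
$$\Phi(\theta_0)\le C,\qquad\mathbb E_{p_\theta}y^2\le\Phi,\qquad1-\mathbb E_{p_\theta}y\le q(x>L)\le\Phi/L. \tag{13}$$
The stochastic gradient has second moment at most $G^2\,\mathbb E_{p_\theta}[y^4+1]\le G^2L^2(\Phi+1)$.

**Coverage persists.** The derivative of $v\mapsto\phi(e^v)$ is $\min(e^v,L^2e^{-v})$. It is bounded by $L$ and is $L$-Lipschitz. So $\nabla\Phi$ is $2LG^2$-Lipschitz, and
$$\mathbb E[\Phi(\theta^+)+1]\le(1+\eta^2G^4L^3)(\Phi+1)=(1+1/T)(\Phi+1).$$
Hence $\mathbb E[\Phi(\theta_k)+1]\le6C$ for all $k\le T$.

**Progress.** Fix $\bar\theta$ with $\|\bar\theta-\theta_0\|\le D$, and write $\chi^2=\sum q^2/p_{\bar\theta}-1$. Concavity gives
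$$\langle\psi,\bar\theta-\theta\rangle\ge\log(p_{\bar\theta}/p_\theta)\ge1-p_\theta/p_{\bar\theta}.$$
Since $y\le x$,
$$\mathbb E_{p_\theta}\big[y^2\langle\psi,\bar\theta-\theta\rangle\big]\ge\mathbb E_{p_\theta}y^2-1-\chi^2 .$$
Expanding $\|\theta^+-\bar\theta\|^2$ and summing over steps yields
$$\frac1T\sum_{k<T}\mathbb E\big[\mathbb E_{p_{\theta_k}}y^2-1\big]\le\chi^2+\frac{D^2}{2\eta T}+3\eta G^2L^2C\le\chi^2+\frac\epsilon2 .$$
Finally, $\mathrm{TV}(p_\theta,q)=\mathbb E_{p_\theta}(1-y)_+$, so (13) gives
$$\mathrm{TV}(p_\theta,q)^2\le\mathbb E_{p_\theta}(y-1)^2\le\mathbb E_{p_\theta}y^2-1+2\Phi/L .$$
The last term has expectation at most $12C/L=\epsilon/2$. ∎
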